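# Cooperative Resource Sharing in Rounds: A Sharp Doubly Exponential Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singhal and Kavitha studied players who announce their preferred partners and then compete, as coalitions, for a resource under Kelly's mechanism. They showed that more than four symmetric players always remain alone, at a loss of order $n$. We determine how far this can be improved by playing their announcement game for $T$ rounds, with binding mergers. For symmetric players the threshold $5$ becomes $5^{2^{T-1}}$. From that size on, no pure-strategy equilibrium contains a merger, whatever the sharing rule and the strength of the adamant player. Below that size, and without an adamant player, the grand coalition is an equilibrium outcome under Shapley shares. The same holds for arbitrary influence factors if the shares are suitably chosen. Thus $\log_2\log n+O(1)$ rounds are necessary and, in these settings, sufficient. For symmetric players with Shapley shares, an adamant player of relative strength $\eta$ costs at most three further rounds, unless $(3\sqrt2-2)/4<\eta<1$. In that range three or more players never cooperate, for any finite number of rounds.

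## I. Introduction

In Kelly's mechanism [3] a resource is divided in proportion to bids. Players who bid together spend less, but the resulting fall in competition also benefits those who stay outside. Singhal and Kavitha [1] studied this conflict through a coalition formation game (CFG) with $n$ players willing to cooperate and one adamant player who is not. For symmetric players and $n>4$, their only equilibrium partition leaves everybody alone. Even the best equilibrium therefore loses a factor of order $n$. Their later paper [2] extends the one-round analysis to asymmetric players.

In [1], a coalition of symmetric players enters the resource sharing game exactly as one player does, whatever its size. So the coalitions formed by one announcement can play the same game again. We ask how many such rounds cooperation requires.

The idea that gradual agreements can overcome free riding is not new. Kamien and Zang [4] studied monopolization by successive acquisitions, and Seidmann and Winter [5] studied gradual coalition formation. The closest result is due to Macho-Stadler, Pérez-Castrillo and Porteiro [6]. In their Cournot market, every subgame perfect equilibrium of a bilateral merger protocol ends in the grand coalition, provided the firms are numerous and patient. This takes $n-1$ successive mergers. More recently, Heitzig [7] gave conditions under which nested binding agreements reach the grand coalition within $n-1$ steps, or in one step. His model excludes the move that causes the collapse in [1], where one player withdraws and its partners stay together. To our knowledge, the number of rounds needed when this move is available has not been determined.

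For $n\ge2$, let
$$R(n)=\min\{T\ge1:\ n<5^{2^{T-1}}\}=1+\lceil\log_2\log_5(n+1)\rceil .$$
Our main results, for pure-strategy equilibria, are the following.

i) With fewer than $R(n)$ rounds, symmetric players all remain alone. This holds for every sharing rule and every adamant player. The case $T=1$ contains the result of [1] for $n>4$.

ii) Without an adamant player, $R(n)$ rounds support the grand coalition. Shapley shares suffice for symmetric players, and suitable shares exist for every vector of influence factors. Hence (i) is exactly tight, and symmetric players are a worst case.

iii) For symmetric players with Shapley shares, we find the exact range of adamant strengths that prevents cooperation at every horizon when $n\ge3$. Outside this range, $R(n)+3$ rounds support the social optimum.

We also prove versions for mixed strategies and for discounted utilities. Remaining alone is always an equilibrium, so the positive results concern the best equilibrium.

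## II. Problem Description and Background

There are $n\ge2$ players willing to cooperate, called C-players, with influence factors $\lambda_1\ge\dots\ge\lambda_n>0$. The adamant player has index $0$ and factor $\lambda_0\ge0$, where $\lambda_0=0$ means that it is absent. With bids $a_j\ge0$, player $i$ receives
$$\frac{\lambda_ia_i}{\sum_j\lambda_ja_j}-\gamma a_i .$$
Given a partition $\mathcal P$ of the C-players, each coalition maximizes the sum of its members' utilities. This is the resource sharing game (RSG). We write $\varphi(S,\mathcal P)$ for the equilibrium utility of $S\in\mathcal P$. The partition into singletons is ALC, and the partition with one coalition is GC. As in [1], GC has utility $1$ when there is no adamant player.

**Symmetric players.** Let $\lambda_i=\lambda$ for $i\ge1$, and let $\eta=\lambda_0/\lambda$. By [1, Theorem 1], each of $k$ coalitions of C-players earns
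$$f(k)=\frac1{\max\{k,\,1+k\eta\}^2}.$$
The function $f$ is decreasing, and $k^2f(k)$ is nondecreasing. Hence
$$\frac{f(k)}{f(l)}\le\frac{l^2}{k^2}\qquad\text{for }k\le l. \tag{1}$$

An *SO-partition* maximizes the total utility of the C-players. By [1, Lemma 4], GC is an SO-partition when $\eta\le\sqrt2-1$ or $\eta\ge1/\sqrt2$. Between these values, every partition into two coalitions is an SO-partition.

**Asymmetric players, no adamant player.** A coalition bids through its *leader*, the member with the least index. Put $w_i=1/\lambda_i$. If $L$ is the set of leaders, the coalition $S$ led by $i$ obtains the fraction $p_i(L)$ of the resource, where
$$p_i(L)=(1-w_i\theta_L)^+,\qquad\sum_{i\in L}p_i(L)=1,\qquad\varphi(S,\mathcal P)=p_i(L)^2. \tag{2}$$
The middle equation determines $\theta_L$. This is the standard equilibrium of a lottery contest [8]. It follows from the first-order conditions, with $\theta_L=\gamma\sum_j\lambda_ja_j$. Since $\sum_i p_i(L)^2\le1$, GC is an SO-partition.

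## III. Multi-Round Coalition Formation Games

The game starts from $\mathcal P_0=\mathrm{ALC}$. Round $t\in\{1,\dots,T\}$ turns $\mathcal P_{t-1}$ into a coarser or equal partition $\mathcal P_t$. The RSG is then played under $\mathcal P_T$. A history $h$ records all earlier announcements and partitions.

### A. Partitions formed in a round

The current coalitions are called *blocs*. Each bloc acts as one player and announces a set of blocs containing itself. Two blocs are *compatible* if each names the other.

An announcement profile $x$ *forms* a grouping $\mathcal Q$ of the blocs, written $x\to\mathcal Q$, if:

i) the blocs in each group are pairwise compatible; and

ii) no union of two groups has this property.

These are the conditions of [1]. A profile may form several groupings. Each group becomes a bloc of the next round and never splits.

### B. Division of worth

When a group $S$ forms, each bloc $B$ in it is assigned a fraction $\sigma(B\mid h,\mathcal Q)\ge0$ of whatever $S$ eventually receives. The fractions within a group sum to one. Any such assignment is a *sharing rule*. Since the members of a bloc hold fixed fractions of its receipts, they have a common objective.

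The *equal rule* gives the same fraction to all blocs in a group. With symmetric players, blocs are interchangeable in the RSG. The equal rule is then the Shapley division of [1], applied at every merger. Dividing first among blocs and then within them is in the spirit of Owen's value [9].

### C. Utilities and equilibrium

A pure strategy profile specifies announcements $x(h)$ at every nonterminal history. At a terminal history, set $V(S\mid h)=\varphi(S,\mathcal P_T)$. At earlier histories, set
$$U_B(x\mid h)=\min_{x\to\mathcal Q}\ \sigma(B\mid h,\mathcal Q)\,V(S\mid h,x,\mathcal Q),\qquad V(B\mid h)=U_B(x(h)\mid h), \tag{3}$$
where $S$ is the group of $\mathcal Q$ containing $B$. The minimum is the worst-case evaluation used in [1].

The profile is an *equilibrium* if, at every history, $x(h)$ is a Nash equilibrium for the utilities $U_B(\cdot\mid h)$. This is subgame perfection with the utilities (3). For symmetric players, $T=1$ and the equal rule, it is the equilibrium of [1].

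An *equilibrium partition* is any $\mathcal P_T$ that can arise when an equilibrium is followed. The *price of stability* $P_{oS}$ is the total utility at an SO-partition divided by the largest total utility at an equilibrium partition.

## IV. Initial Analysis

We first derive a necessary condition for equilibrium and then a sufficient one. The proofs for this section are in Appendix B.

### A. Unilateral exit

Let $\psi(x)$ be the largest number of groups in a grouping formed by $x$. Let $x^B$ be the profile obtained when $B$ changes its announcement to $\{B\}$.

**Lemma 1 [Exit].**

i) We have $\psi(x^B)\le\psi(x)+1$. If equality holds, then $x$ forms a grouping with $\psi(x)$ groups in which $B$ is not alone.

ii) With symmetric players, every equilibrium satisfies $U_B(x^B\mid h)\ge f(\psi(x^B))$ for all $h$, $x$ and $B$.

The number $\psi(x)$ is the achromatic number of the incompatibility graph. Part (i) is the familiar argument that deleting a vertex cannot increase this number (see [10]).

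### B. Finest path

Fix an equilibrium and follow it, choosing in every round a grouping with the most groups. We call the result a *finest path*, and write $k_t=|\mathcal P_t|$.

For a bloc $B$ on this path, let $u(B)$ be its actual receipts. Thus $u(S)=\varphi(S,\mathcal P_T)$ for $S\in\mathcal P_T$, and a bloc with fraction $\sigma$ of a group $S$ receives $\sigma u(S)$. In particular, $u$ is additive over mergers.

**Lemma 2 [Necessary Condition].** With symmetric players, every finest path satisfies
$$u(B)\ge f(k_t+1)\qquad\text{for all }B\in\mathcal P_{t-1},\ 1\le t\le T. \tag{4}$$
If $k_T=n$, then ALC is the only partition that can arise from the equilibrium.

### C. Merger plans

A *plan* is a sequence $\mathrm{ALC}=\mathcal P_0,\dots,\mathcal P_r$ of successively coarser partitions, with $r\le T$. Receipts $u$ are defined as above, with final partition $\mathcal P_r$. A bloc $B\in\mathcal P_{t-1}$ *merges* in round $t$ if it is strictly contained in some $S\in\mathcal P_t$. In that case, let $\mathcal P_t^{-B}$ be the partition in which $S$ is replaced by $B$ and $S\setminus B$.

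**Lemma 3 [Sufficient Condition].** For any influence factors, suppose that $u(B)\ge\varphi(B,\mathcal P_t^{-B})$ whenever $B$ merges in round $t$ of a plan. Then $\mathcal P_r$ is an equilibrium partition.

Taking $r=0$ shows that ALC is always an equilibrium partition.

**Corollary 1 [Ladders].** Consider symmetric players and the equal rule. Let $\ell_0<\ell_1<\cdots$ be positive integers, each dividing the next, such that
$$\ell_{j+1}f(\ell_j+1)\le\ell_0f(\ell_0)\qquad\text{for all }j.$$
If $\ell_0\le n\le\ell_T$, then some partition into $\ell_0$ coalitions is an equilibrium partition.

## V. Large Number of Players, $n\ge5^{2^{T-1}}$

Put $m_0=1$ and $m_j=5^{2^{j-1}}-1$ for $j\ge1$. Then
$$m_1=4,\qquad m_{j+1}=m_j(m_j+2)=(m_j+1)^2-1\quad(j\ge1). \tag{5}$$
The theorems of this and the next two sections are proved in Appendix A.

**Theorem 1 [No Cooperation].** Consider symmetric players, any $\eta\ge0$ and any sharing rule. If $n\ge5^{2^{T-1}}$, then ALC is the only equilibrium partition.

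Whenever ALC is the only equilibrium partition for symmetric players,
$$P_{oS}\ge\frac{f(1)}{nf(n)}\ge\frac{n\max\{1,\eta\}^2}{(1+\eta)^2}\ge\frac n4 ,$$
and $P_{oS}=n$ if $\eta=0$.

Randomization changes little. In a *mixed equilibrium*, the blocs play a mixed Nash equilibrium at every history, and $V(B\mid h)$ in (3) is the expectation of $U_B$.

**Theorem 2 [Mixed Strategies].** Consider symmetric players, any $\eta\ge0$ and the equal rule. If $n\ge6^{2^{T-1}}-1$, then every mixed equilibrium ends in ALC with probability one.

## VI. Fewer Players, Without Adamant Player

### A. Symmetric players

**Theorem 3 [The Threshold Is Exact].** Consider symmetric players, $\eta=0$ and the equal rule. If $n<5^{2^{T-1}}$, then GC is an equilibrium partition.

By Theorems 1 and 3, in this setting $P_{oS}=n$ for $T<R(n)$ and $P_{oS}=1$ for $T\ge R(n)$. No intermediate value occurs.

| Rounds $T$ | 1 | 2 | 3 | 4 | 5 |
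|---|---|---|---|---|---|
| Largest $n$ that can cooperate | 4 | 24 | 624 | 390,624 | $5^{16}-1$ |

*Table I. Symmetric players without an adamant player.*

**Remark.** With $n=24$ and $T=2$, the players first form four blocs of six, and these then unite. Each player receives $1/24$. A player who stays out of the first round leaves five blocs with one round to go. Five blocs cannot merge, so that player receives $1/25$.

The same happens whenever $T=R(n)$. An exit before the last round leaves $m_j+1$ blocs with $j\ge1$ rounds to go. By Theorem 1, every equilibrium of that subgame is free of mergers. The deterrent therefore does not depend on selecting a bad continuation.

### B. Asymmetric players

A strong player may gain much more by leaving than a symmetric one does. Its weaker partners gain less, and the next lemma lets us offset one effect against the other.

**Lemma 4 [Entry].** Let $L\subset L'$ be sets of leaders, with $|L|=\kappa\ge2$ and $|L'|=K$. Let $b$ and $q$ be the smallest fractions in (2) under $L$ and $L'$, respectively. For $i\in L$, put $a=p_i(L)$ and $p=p_i(L')$. Then
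$$Kq\le\kappa b,\qquad p\le a-\frac{K-\kappa}{\kappa-1}\,q(1-a).$$

The proof is in Appendix B.

**Theorem 4 [Arbitrary Influence Factors].** Suppose that there is no adamant player and $n<5^{2^{T-1}}$. For every vector of positive influence factors, there is a sharing rule under which GC is an equilibrium partition.

The rule is explicit and depends on the influence factors. We do not claim that Shapley shares suffice here. Together with Theorem 1, the result shows that the worst case over influence factors, with the best sharing rule, requires exactly $R(n)$ rounds.

### C. Costly delay

Suppose now that the RSG is played after every round, and forever after round $T$. Period $t$ has weight $(1-\delta)\delta^{t-1}$. In (3), the term $V(S\mid h,x,\mathcal Q)$ is then replaced by
$$(1-\delta)\varphi(S,\mathcal Q)+\delta V(S\mid h,x,\mathcal Q).$$
The patience required for cooperation does not grow with $n$.

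**Theorem 5 [Discounting].** Consider symmetric players, $\eta=0$ and the equal rule. If $1/3\le\delta<1$ and $T\ge R(n)+7$, then GC is an equilibrium partition of the discounted game.

## VII. With Adamant Player

Let $\eta_0=(3\sqrt2-2)/4\approx0.5607$, so that $1+2\eta_0=3/\sqrt2$. We return to the undiscounted game.

**Theorem 6 [Blocking Range].** Consider symmetric players and the equal rule.

i) If $\eta_0<\eta<1$ and $n\ge3$, then ALC is the only equilibrium partition, for every $T$.

ii) For every other $\eta\ge0$, some SO-partition is an equilibrium partition whenever $T\ge R(n)+3$.

| Strength | ALC only, $P_{oS}\ge n/4$ | $P_{oS}=1$ |
|---|---|---|
| $\eta=0$ | $T<R(n)$ | $T\ge R(n)$ |
| $0<\eta\le\eta_0$ | $T<R(n)$ | $T\ge R(n)+3$ |
| $\eta_0<\eta<1$ | every $T$ | never |
| $\eta\ge1$ | $T<R(n)$ | $T\ge R(n)+3$ |

*Table II. Symmetric players, equal rule, $n\ge3$.*

**Observations.**

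i) In [1], the price of anarchy is smaller when the adamant player has intermediate strength. With enough rounds, an intermediate range of strengths is the only one in which the best equilibrium is inefficient.

ii) At $\eta=1$ we have $f(k)=1/(k+1)^2$, the profit of a firm in a normalized linear Cournot market with $k$ firms. Under the present protocol, monopolizing that market therefore takes $\log_2\log n+O(1)$ rounds.

## VIII. Conclusions

The limit of four players found in [1] is the first term of the sequence $4,24,624,\dots$. For symmetric players in pure strategies, no sharing rule and no adamant player raises these limits. Without an adamant player they are attained, and with suitable shares they are attained for all influence factors.

We have not determined the exact number of rounds between $R(n)$ and $R(n)+3$ in Theorem 6, or the least discount factor in Theorem 5. The case of asymmetric players facing an adamant player also remains open.

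## Appendix A

**Proof of Theorem 1.** By Lemma 2, it suffices to show that $n\le m_T$ whenever a finest path contains a merger. Let $\tau$ be the last round with a merger, and put $\ell_j=k_{\tau-j}$ for $0\le j\le\tau$. The total final utility is $W=\ell_0f(\ell_0)$.

Some group formed in round $\tau$ contains at least two blocs. Hence (4) gives
$$2f(\ell_0+1)\le f(\ell_0). \tag{6}$$
By (1), this implies $2\ell_0^2\le(\ell_0+1)^2$, so $\ell_0\le2$.

Summing (4) over the blocs of $\mathcal P_{\tau-j-1}$ and using (1) gives
$$\ell_{j+1}\le\frac{W}{f(\ell_j+1)}\le\frac{(\ell_j+1)^2}{\ell_0}\qquad(0\le j<\tau). \tag{7}$$
If the two ends of (7) are equal, then all the summed inequalities are equalities. In that case every bloc of $\mathcal P_{\tau-j-1}$ receives exactly $W/\ell_{j+1}$.

We claim that $\ell_j\le m_j$ for $1\le j\le\tau$. Since $\ell_0\in\{1,2\}$, (7) gives $\ell_1\le4$. Suppose the claim fails, and let $j\ge1$ be least with $\ell_{j+1}>m_{j+1}$. By (5) and (7),
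$$5^{2^j}\le\ell_{j+1}\le\frac{(\ell_j+1)^2}{\ell_0}\le(m_j+1)^2=5^{2^j}.$$
Therefore $\ell_0=1$ and $\ell_j=m_j$, and every bloc of $\mathcal P_{\tau-j-1}$ receives $W/5^{2^j}$.

If $1\le i<j$ and $\ell_{i+1}=m_{i+1}$, then (7) gives $(\ell_i+1)^2\ge m_{i+1}>m_i^2$. Thus $\ell_i\ge m_i$, and so $\ell_i=m_i$. Descending from $j$, we obtain $\ell_1=4$.

The two ends of (7) are now equal at index $0$ as well, so each bloc of $\mathcal P_{\tau-1}$ receives $W/4$. Such a bloc is a union of blocs that receive $W/5^{2^j}$ each. Hence $4$ divides $5^{2^j}$, a contradiction.

The claim gives $n=\ell_\tau\le m_\tau\le m_T$. ∎

**Proof of Theorem 2.** We use induction on $T$. The statement to be proved is that no merger occurs from any history with $T$ rounds left and $k\ge6^{2^{T-1}}-1$ blocs.

Fix such a history and suppress it from the notation. Put
$$D(x)=\sum_B\big[U_B(x^B)-U_B(x)\big].$$
At a mixed equilibrium, $\mathbb E\,D(x)\le0$. Lemma 1 holds for mixed equilibria with the same proof. Writing $\psi=\psi(x)$, we therefore have $U_B(x^B)\ge f(\psi+1)$.

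Call $\psi$ *large* if $\psi\ge3$ when $T=1$, or if $\psi\ge6^{2^{T-2}}-1$ when $T\ge2$. In particular, $\psi=k$ is large.

*Case 1: $\psi$ is large.* After a grouping with $\psi$ groups, no further merger occurs, either by induction or because the game ends. Each group then has value $f(\psi)$.

If $B$ is not alone in some such grouping, then (1) and $\psi\ge3$ give
$$U_B(x)\le f(\psi)/2<f(\psi+1)\le U_B(x^B).$$
Otherwise, Lemma 1 gives $\psi(x^B)\le\psi$, and so $U_B(x)\le f(\psi)\le U_B(x^B)$. Thus $D(x)\ge0$, with strict inequality if $\psi<k$.

*Case 2: $\psi$ is not large.* If $T=1$, then $\psi\le2$, and (1) gives
$$\sum_BU_B(x)\le\psi f(\psi)\le\tfrac92f(\psi+1)<kf(\psi+1).$$
If $T\ge2$, backward induction in (3) shows that the values of $\psi$ blocs sum to at most $\max_{l\le\psi}lf(l)$. Hence
$$\sum_BU_B(x)\le(\psi+1)^2f(\psi+1)\le\big(6^{2^{T-2}}-1\big)^2f(\psi+1)<kf(\psi+1).$$
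In both situations $D(x)>0$.

It follows that $\psi(x)=k$ with probability one, which means that no two blocs are compatible. Induction covers the remaining rounds. ∎

**Proof of Theorem 3.** Here $f(k)=1/k^2$. By (5), $m_j$ divides $m_{j+1}$ and $m_{j+1}\le(m_j+1)^2$, for all $j\ge0$. Apply Corollary 1 with $\ell_j=m_j$. ∎

**Proof of Theorem 4.** Let $r=R(n)\le T$, so that $m_{r-1}<n\le m_r$.

*Step 1: the plan.* We construct partitions $\mathcal Q_r=\mathrm{ALC},\dots,\mathcal Q_0=\mathrm{GC}$. The blocs of $\mathcal Q_j$ are said to have *level* $j$, and their leaders are $1,\dots,\min\{m_j,n\}$.

To obtain $\mathcal Q_{j-1}$ from $\mathcal Q_j$, attach each bloc whose leader exceeds $m_{j-1}$ to one whose leader does not. Do this so that every group has at most $m_j/m_{j-1}$ blocs. For $1\le j<r$ all groups have exactly this size, so every bloc of level $j$ merges. The blocs that form $S$ are its *children*. The plan is $\mathcal P_t=\mathcal Q_{r-t}$.

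*Step 2: claims.* If a merging bloc $B$ of level $j\ge1$ exits, the set of leaders becomes
$$L(B)=\{1,\dots,m_{j-1}\}\cup\{e\}\qquad\text{for some }m_{j-1}<e\le m_j.$$
This set has size $\kappa_j=m_{j-1}+1$. Let $a(B)$ be the fraction of the resource that $B$ obtains under $L(B)$, and let $b(B)$ be the smallest fraction under $L(B)$. Since $\kappa_j\ge2$,
$$b(B)\le\min\{a(B),\,1-a(B),\,1/\kappa_j\}. \tag{8}$$
Define the *claim* of $B$ by
$$c(B)=\begin{cases}a(B)^2,&j=1,\\[2pt] a(B)^2+\dfrac{b(B)^2}{\kappa_j^2-1},&j\ge2.\end{cases}$$
A bloc of level $r$ that does not merge has claim $0$. The bloc of level $0$ has claim $1$.

For a bloc $S$ of level $j<r$, let $C(S)$ be the sum of its children's claims. We will prove that
$$C(S)\le c(S). \tag{9}$$
Given (9), divide the receipts of each $S$ in proportion to its children's claims. Use the equal rule if $C(S)=0$, and also off the plan. Induction on the level gives $u(B)\ge c(B)\ge a(B)^2$ for every merging bloc. By (2), $a(B)^2$ is the utility from exit, so Lemma 3 completes the proof.

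*Step 3: proof of (9) at level $0$.* For $i\ge2$, put $y_i=p_i(\{1,i\})=w_1/(w_1+w_i)$. Then $y_i\le y_2\le1/2$. There are at most four children, so
$$C(S)\le(1-y_2)^2+3y_2^2=1-2y_2(1-2y_2)\le1.$$

*Step 4: proof of (9) at level $j\ge1$.* If $S$ has one child, then $C(S)=0$. Otherwise, let $i$ be the leader of $S$, and let $e$ be the least leader among its other children. Put
$$L'=\{1,\dots,m_j\}\cup\{e\},\qquad K=m_j+1,\qquad p=p_i(L'),\qquad q=p_e(L').$$
Then $q$ is the smallest fraction under $L'$, and the child $B$ led by $i$ has $a(B)=p$ and $b(B)=q$.

Every other child $B$ has $a(B)=b(B)\le q$. Indeed, replacing $e$ by a weaker entrant cannot increase $\theta$. The fractions of $1,\dots,m_j$ therefore do not decrease, and the entrant's fraction does not increase.

By (5), there are at most $K$ such other children. Since $\kappa_{j+1}=K$,
$$C(S)\le p^2+Kq^2+\frac{(K+1)q^2}{K^2-1}=p^2+Kq^2+\frac{q^2}{K-1}. \tag{10}$$
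Write $a=a(S)$, $b=b(S)$ and $\kappa=\kappa_j$. We apply Lemma 4 to $L(S)\subset L'$.

*Case 1: $j=1$.* Here $\kappa=2$ and $K=5$. Put $d=1-a$ and $M=\max\{a,d\}$. Lemma 4 and (8) give
$$0\le p\le a-3qd,\qquad q\le\tfrac25\min\{a,d\}.$$
The second inequality implies $6ad\ge15qM$. By (10),
$$\begin{aligned}C(S)&\le a^2-6adq+q^2\left(9d^2+\tfrac{21}4\right)\\&\le a^2-q^2\left(15M-9M^2-\tfrac{21}4\right)\\&=a^2-9q^2\left(M-\tfrac12\right)\left(\tfrac76-M\right).\end{aligned}$$
Since $1/2\le M\le1$, this is at most $a^2=c(S)$.

*Case 2: $j\ge2$.* Here $K=\kappa^2$. Put $z=\kappa q$. Lemma 4 gives $z\le b$ and $0\le p\le a-z(1-a)$. Expanding both sides verifies the identity
$$\big(a-z(1-a)\big)^2+z^2=a^2+\frac{z^2}{\kappa^2}-z\left[2(1-a)(a-z)-z\left(a^2-\frac1{\kappa^2}\right)\right].$$
By (8), $z\le\min\{a,1-a,1/\kappa\}$. If $a\le1/\kappa$, the bracket is clearly nonnegative. If $a>1/\kappa$, it is nonnegative because $a-z\ge a-1/\kappa$ and $2(1-a)\ge z(a+1/\kappa)$.

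Thus $p^2+z^2\le a^2+z^2/\kappa^2$, and (10) yields
$$C(S)\le a^2+\frac{z^2}{\kappa^2}+\frac{z^2}{\kappa^2(\kappa^2-1)}=a^2+\frac{z^2}{\kappa^2-1}\le c(S).$$
This proves (9). ∎

**Proof of Theorem 5.** Lemma 3 remains valid with discounted receipts. Under the strategies in its proof, a bloc that exits earns the same RSG utility in every remaining period.

Use the plan from the proof of Corollary 1, with $\ell_0=1$ and $\ell_{j+1}=s_j\ell_j$ for integers $s_j$ chosen below. Let $v_j$ be the value of each bloc, counted from the period in which there are first $\ell_j$ blocs. Then
$$v_0=1,\qquad v_{j+1}=\frac{1-\delta}{\ell_{j+1}^2}+\frac{\delta v_j}{s_j}.$$
The condition of Lemma 3 holds if $v_j/s_j\ge1/(\ell_j+1)^2$ for all $j$. With $y_j=\ell_j^2v_j$, this reads
$$s_j\le y_j(1+1/\ell_j)^2. \tag{11}$$
Since $y_0=1$ and $\delta\ge1/3$, we have $y_j\ge1$ and
$$y_{j+1}=1-\delta+\delta s_jy_j\ge\frac{2+s_jy_j}3 .$$

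Take $(s_0,s_1,s_2,s_3)=(4,3,3,3)$. Then $y_1\ge2$, $y_2\ge8/3$, $y_3\ge10/3$ and $y_4\ge4$. For $j=0,1,2,3$, the right side of (11) is at least $4$, $25/8$, $169/54$ and $10/3$, respectively. So (11) holds for these $j$.

For $j\ge4$, take $s_j=\lfloor y_j\rfloor$, which also satisfies (11). Inductively $y_j\ge4$, so $s_j\ge3y_j/4$ and $y_{j+1}\ge y_j^2/4$. Moreover, $y_5\ge6$ and $y_6\ge12$. Hence $y_j\ge4\cdot3^{2^{j-6}}$ for $j\ge6$, and
$$\ell_{R(n)+7}\ge s_{R(n)+6}\ge3^{2^{R(n)}}>n .$$
The plan therefore has at most $R(n)+7$ rounds. ∎

**Proof of Theorem 6.** *Part (i).* For $\eta_0<\eta<1$ we have
$$\max\{3,1+3\eta\}<\sqrt2\,(1+2\eta),\qquad1+2\eta<\sqrt3\,(1+\eta),\qquad\max\{3,1+3\eta\}<2(1+\eta).$$
Since $\eta>1/2$, these say that
$$f(2)<2f(3),\qquad f(1)<3f(2),\qquad f(1)<4f(3). \tag{12}$$

Suppose that a finest path contains a merger, and use the notation from the proof of Theorem 1. We know that $\ell_0\le2$. By (6) and the first inequality in (12), $\ell_0=1$. By (7) and the second inequality, $\ell_1=2$. Each of these two blocs receives $f(1)/2$.

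Since $n\ge3$, an earlier round also contains a merger. The last such round ends with these same two blocs. A bloc that merges in it receives at most $f(1)/4$, whereas (4) requires at least $f(3)$. This contradicts the third inequality in (12). Lemma 2 now gives the result.

*Part (ii).* Let $W$ be the total utility at an SO-partition. We first show that
$$f(k+1)\le\frac{4W}{(k+2)^2}\qquad(k\ge2). \tag{13}$$
If $\eta\le\eta_0$, then $W\ge2f(2)\ge4/9$, and
$$f(k+1)\le\frac1{(k+1)^2}\le\frac{16}{9(k+2)^2}.$$
If $\eta\ge1$, then $W=1/(1+\eta)^2$, and (13) follows from
$$2\big(1+(k+1)\eta\big)-(k+2)(1+\eta)=k(\eta-1)\ge0.$$

Define $c_1=2$, $c_2=4$ and $c_{j+1}=c_j(c_j/4+1)$ for $j\ge2$. The sequence begins $2,4,8,24,168$. Each term divides the next, and $c_{j+1}\le(c_j+2)^2/4$. By (13), $c_{j+1}f(c_j+1)\le W$ for all $j\ge1$.

If two coalitions are optimal, then $c_1,c_2,\dots$ satisfies the hypothesis of Corollary 1. If GC is optimal, then $2f(2)\le f(1)$, so $1,c_1,c_2,\dots$ does.

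Finally, $c_4/4=6$ and $c_{j+1}/4\ge(c_j/4)^2$. Hence $c_{R(n)+3}\ge6^{2^{R(n)-1}}>n$, and $R(n)+3$ rounds suffice. ∎

## Appendix B

**Proof of Lemma 1.** i) Suppose $x^B\to\mathcal Q$. Then $B$ is alone in $\mathcal Q$, and no two of the other groups can be united under $x$.

If, under $x$, there is no other group all of whose blocs are compatible with $B$, then $x\to\mathcal Q$. In this case $|\mathcal Q|\le\psi(x)$.

Otherwise, add $B$ to one such group. Enlarging a group does not remove an incompatibility with another group. So the result is formed by $x$, has $|\mathcal Q|-1$ groups, and does not leave $B$ alone. Both assertions follow.

ii) We show by backward induction that $V(B\mid h)\ge f(k)$ at every history with $k$ blocs. This is an equality at terminal histories. At an earlier history, $B$ is alone in every grouping formed by $x^B$. The induction hypothesis therefore gives, for every $x$,
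$$U_B(x^B\mid h)\ge\min_{x^B\to\mathcal Q}f(|\mathcal Q|)=f(\psi(x^B))\ge f(k).$$
This is the stated inequality. Since $B$ may announce $\{B\}$, the equilibrium condition gives $V(B\mid h)\ge f(k)$ and completes the induction. ∎

**Proof of Lemma 2.** Let $h_t$ be the history of the finest path after round $t$. The minimum in (3) is at most its value at the chosen grouping. Backward induction therefore gives $V(B\mid h_t)\le u(B)$ for all $B\in\mathcal P_t$.

Let $x=x(h_{t-1})$, so that $\psi(x)=k_t$. For $B\in\mathcal P_{t-1}$, the equilibrium condition and Lemma 1 give
$$u(B)\ge V(B\mid h_{t-1})\ge U_B(x^B\mid h_{t-1})\ge f(k_t+1).$$

If $k_T=n$, the announcements in every round form the grouping into singletons. No two blocs are then compatible, so no other grouping can arise. ∎

**Proof of Lemma 3.** In round $t\le r$, if all partitions so far agree with the plan, let each bloc announce its planned group. At every other history, let each bloc announce only itself.

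At a history of the second kind, no unilateral change creates a compatible pair. The announcements are therefore a Nash equilibrium, and no further merger occurs.

At a history of the first kind, the announcements form only $\mathcal P_t$, and each bloc $B$ has value $u(B)$. Blocs outside its group $S$ do not name $B$. Thus a deviation by $B$ has an effect only if it omits some bloc of $S$. In that case $\mathcal P_t^{-B}$ is among the groupings formed, and no merger follows it. By (3), the deviation yields at most $\varphi(B,\mathcal P_t^{-B})\le u(B)$. ∎

**Proof of Corollary 1.** If $n=\ell_0$, use the plan with $r=0$. Otherwise choose $r\le T$ with $\ell_{r-1}<n\le\ell_r$.

In the first round, form $\ell_{r-1}$ nonempty groups, each of size at most $\ell_r/\ell_{r-1}$. Then, for $j=r-2,\dots,0$, merge the $\ell_{j+1}$ blocs into $\ell_j$ groups with equal numbers of blocs.

Every bloc entering the round that ends with $\ell_j$ groups receives at least $\ell_0f(\ell_0)/\ell_{j+1}$. By hypothesis this is at least $f(\ell_j+1)$, its utility from exit. Lemma 3 applies. ∎

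**Proof of Lemma 4.** By (2), $\theta_{L'}\ge\theta_L$, so $p\le a$. This proves both inequalities when $q=0$. Assume now that $q>0$. Then all fractions are positive under both $L'$ and $L$.

For a set $J$ of $k\ge2$ leaders with positive fractions, (2) gives $\theta_J=(k-1)/\sum_{l\in J}w_l$. Put
$$D_J=\sum_{l\in J}\left(1-\frac{w_l}{\max_{s\in J}w_s}\right).$$
The smallest fraction is $(1-D_J)/(k-D_J)$, so $0\le D_J<1$. Multiplying this fraction by $k$ gives
$$\frac{1-D_J}{1-D_J/k},$$
which is nonincreasing in both $D_J$ and $k$. Since $L\subset L'$ implies $D_L\le D_{L'}$, we obtain $Kq\le\kappa b$.

The leaders in $L'\setminus L$ together obtain at least $(K-\kappa)q$, and the leaders in $L$ lose exactly what they obtain. Hence
$$(\theta_{L'}-\theta_L)\sum_{l\in L}w_l\ge(K-\kappa)q .$$
Since $a-p=w_i(\theta_{L'}-\theta_L)$ and $w_i/\sum_{l\in L}w_l=(1-a)/(\kappa-1)$, the second inequality follows. ∎
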